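# LOCAL MINIMIZERS IN THE CONSTRAINED OPTIMIZATION APPROACH FOR LCP

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhang, Chen and Zhuo solve the LCP by minimizing the Fischer–Burmeister merit function subject to $y=Mx+q$. The K–T points of this problem are solutions when $M$ is a $P_0$ matrix. We ask for which $M$ its *local minimizers* are solutions whenever the LCP is feasible. If $M$ has no zero principal minor, this holds exactly when, for every positive diagonal $D$ with $M+D$ nonsingular, each row of $(M+D)^{-1}$ with a negative diagonal entry is nonpositive. For such $M$, no other continuous merit function does better. For arbitrary $M$, the same condition holds exactly when all the matrices $M+\varepsilon I$, $\varepsilon>0$, have the required property. The condition is weaker than $P_0$: for an irreducible symmetric Z matrix, it says that the second smallest eigenvalue is nonnegative. For irreducible matrices that satisfy it and are not $P_0$, one extra trial point makes the method of Zhang, Chen and Zhuo globally convergent. The convergence is superlinear, without strict complementarity, if in addition $M$ has no zero principal minor and the LCP is strictly feasible.

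*Mathematics subject classification:* 90C33, 90C26, 65K05.

*Key words:* LCP, Fischer–Burmeister function, Local minimizer, $P_0$ matrix, Global convergence.

## 1. Introduction

Given $M\in R^{n\times n}$ and $q\in R^n$, the linear complementarity problem (LCP) asks for $w=(x,y)$ such that
$$y=Mx+q,\qquad x\ge0,\quad y\ge0,\quad x^Ty=0. \tag{1}$$
Put $E_q=\{(x,y):y=Mx+q\}$. We call $q$ *feasible* if $E_q$ contains a point $w\ge0$, and *strictly feasible* if it contains a point $w>0$. A matrix is $P_0$, $P$ or *nondegenerate* if all its principal minors are nonnegative, positive or nonzero, respectively.

Zhang, Chen and Zhuo [12] keep the linear part of (1) as a constraint and solve
$$\min\ \Psi(w)=\frac12\sum_{i=1}^n\phi(x_i,y_i)^2\qquad\text{s.t.}\quad y-Mx-q=0, \tag{2}$$
where $\phi(a,b)=\sqrt{a^2+b^2}-a-b$ is the Fischer–Burmeister function [6]. The cluster points of their descent method are K–T points of (2), and these solve (1) if $M$ is $P_0$. Results of this kind go back to [8] for monotone problems and to [5] for $P_0$ functions. A pointwise condition for a given stationary point to be a solution appears in [4].

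A descent method can leave a saddle point, so the real obstacles are the local minimizers. Moreover, the matrix of the test problem LCP3 in [12] is not $P_0$, and the method solves that problem. We therefore call $M$ **benign** if, for every feasible $q$, every local minimizer of (2) solves (1). Which matrices are benign?

Let $\mathcal D$ be the set of diagonal matrices $D=\mathrm{diag}(d_1,\dots,d_n)$ with all $d_i>0$. We write $M\in\mathcal G$ if, whenever $D\in\mathcal D$ and $G=(M+D)^{-1}$ exists,
$$G_{ii}<0\ \Longrightarrow\ G_{ij}\le0\ \text{ for all } j. \tag{3}$$
We prove that a nondegenerate matrix is benign if and only if it belongs to $\mathcal G$. The class $\mathcal G$ is the closure of the set of nondegenerate benign matrices, and all its irreducible members are benign. It contains the $P_0$ matrices and, in each dimension, an open set of other matrices. The proof uses the multiplier of the constraint in (2). Although this constraint is an equation, for nondegenerate or irreducible $M\in\mathcal G$ the sign of its multiplier separates the global minimizers from all other K–T points.

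The closest earlier work concerns matrix classes. Murthy, Parthasarathy and Sriparna [10] studied a sign condition on principal pivot transforms, their property $(**)$, together with related decompositions, in connection with Lipschitzian $Q_0$ matrices. For nondegenerate matrices, it is condition (d) of Theorem 3.2 below. The disappearance of solutions across a reflecting facet, used in Lemma 3.2, is also classical; see [11]. To our knowledge, condition (3) and the characterization of benign matrices are new.

Section 2 describes the structure of $\mathcal G$, and Section 3 proves the characterization. Section 4 treats the algorithm. Section 5 gives examples, and Section 6 concludes.

## 2. The Class $\mathcal G$ and Its Structure

Write $\psi=\phi^2/2$, and let $\phi(w)$ be the vector with components $\phi(x_i,y_i)$. A vector $v$ is *one-signed* if $v\ge0$ or $v\le0$.

**Lemma 2.1.** *The following statements hold.*

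*(i) $\phi$ is convex and strongly semismooth, and $\phi(a,b)\ge\max\{-a,-b\}$. It is zero exactly when $a,b\ge0$ and $ab=0$, and negative exactly when $a,b>0$.*

*(ii) $\nabla\psi$ is Lipschitz continuous, and both its components have the sign of $-\phi$.*

*(iii) Each element of $\partial\phi(a,b)$ has the form $-(p,r)$, where $p,r\ge0$, $p+r>0$ and $pa+rb=-\phi(a,b)$.*

*(iv) Let $\omega,\omega'\in R^2$ satisfy $\omega>0$, $\omega'\ge0$, $\omega'\ne\omega$ and $\nabla\phi(\omega)^T(\omega'-\omega)=0$. Then $\psi(\omega')<\psi(\omega)$.*

*Proof.* Statements (i)–(iii) are standard [5, 6, 7]. In (iv), we have $\nabla\phi(\omega)^T\omega=\phi(\omega)\neq0$, so the line through $\omega$ and $\omega'$ misses the origin. Hence $\phi$ is strictly convex on this line, with derivative zero at $\omega$. Thus $\phi(\omega)<\phi(\omega')\le0$. ∎

**Lemma 2.2.** *(i) $\mathcal G$ is closed, and $M+D\in\mathcal G$ for all $M\in\mathcal G$ and $D\in\mathcal D$.*

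*(ii) If every vector in $\ker(M+D)^T$ is one-signed for every $D\in\mathcal D$, then $M\in\mathcal G$.*

*Proof.* A violation $G_{ii}<0<G_{ij}$ survives small changes of $M$, and $\mathcal D+\mathcal D\subset\mathcal D$. This proves (i). For (ii), let $G_{ii}<0$ and $t=-1/G_{ii}$. Then $e_i^TG(M+D+te_ie_i^T)=0$, so row $i$ of $G$ is one-signed. ∎

Put
$$f(D)=\det(M+D)=\sum_J\det M_{JJ}\prod_{i\notin J}d_i .$$
If $M$ is $P_0$, then $f>0$ on $\mathcal D$, so $M\in\mathcal G$ by Lemma 2.2. If $\det M_{JJ}<0$, we obtain $f(D)<0$ by taking the $d_i$ small on $J$ and then large outside $J$. Since $f(D)>0$ when all $d_i$ are large, $f$ then has a zero in $\mathcal D$.

The polynomial $f$ is *multi-affine*, that is, affine in each variable. Let $h\not\equiv0$ be any multi-affine polynomial with $h(p)=0$. Expand it at $p$ and choose a nonzero monomial with an inclusion-minimal index set $J$. Then $J\neq\emptyset$ and
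$$h(p+s)=c\prod_{j\in J}s_j\quad\text{for all $s$ supported on }J,\qquad c\ne0. \tag{4}$$
In particular, $h$ takes both signs in every neighborhood of $p$.

Write $i\to j$ if $i=j$ or there is a path $i=i_0,\dots,i_r=j$ with all $M_{i_{l-1}i_l}\ne0$. The maximal sets of mutually reachable indices are called *classes*, and $M$ is *irreducible* if there is only one class. After a permutation, $M$ is block triangular with one diagonal block for each class. Hence
$$f=\prod_Af_A,\qquad f_A(D)=\det(M+D)_{AA},$$
and $G_{ij}=0$ unless $i\to j$. We call a class $A$ *critical* if $M_{AA}$ is not $P_0$, or equivalently if $f_A$ has a zero in $\mathcal D$.

By Cramer's rule, $G_{ij}=a_{ij}(D)/f(D)$, where $a_{ij}$ is multi-affine and independent of $d_i$ and $d_j$. With $\partial_i=\partial/\partial d_i$, we also have
$$G_{ii}=\frac{\partial_if_A}{f_A}\quad(i\in A),\qquad \partial_kG_{jj}=-G_{jk}G_{kj}. \tag{5}$$

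**Lemma 2.3.** *Let $M\in\mathcal G$, $D\in\mathcal D$ and $f(D)\ne0$. If $G_{ii}<0$ and $i\to j$, then $G_{ij}<0$.*

*Proof.* Let $j\ne i$, and let $J$ be the vertex set of a shortest path from $i$ to $j$. Up to sign, the coefficient of $\prod_{l\notin J}d_l$ in $a_{ij}$ is the determinant of $M_{JJ}$ with row $j$ and column $i$ deleted. Order $J$ along the path. Since the path has no shortcuts, this submatrix is triangular, with the path entries on its diagonal. Hence $a_{ij}\not\equiv0$.

The inequality $G_{ii}<0$ persists near $D$, so (3) gives $a_{ij}/f\le0$ near $D$. By (4), this excludes $a_{ij}(D)=0$. ∎

We can now prove a result of Perron–Frobenius type. For a class $A$, let $R(A)$ be the set of indices reachable from $A$, including $A$ itself. Let $W(A)$ be the set of indices outside $A$ from which $A$ is reachable.

**Theorem 2.1.** *Let $M\in\mathcal G$.*

*(i) If $D\in\mathcal D$ and $f_A(D)=0$, then $\partial_if_A(D)\ne0$ for some $i\in A$.*

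*(ii) No critical class is reachable from another critical class.*

*(iii) For each $D\in\mathcal D$, the space $\ker(M+D)^T$ has a basis $\{v^A:f_A(D)=0\}$, where $v^A$ is positive on $R(A)$ and zero elsewhere.*

*Proof.* (i) Apply (4) to $f_A$ at $D$. It suffices to show that $|J|=1$. Suppose that $j,k\in J$ are distinct. Take all $s_l$, $l\in J$, small and negative, and enlarge the entries of $D$ outside $A$ so that the other blocks are nonsingular. By (5), $G_{ll}=1/s_l<0$ for $l\in J$. Differentiating $G_{jj}=1/s_j$ with respect to $d_k$ gives $G_{jk}G_{kj}=0$. However, Lemma 2.3 makes both factors negative.

We note a consequence. In the situation of (i), replace $d_i$ by $d_i-t$, where $0<t<d_i$. Then $f_A=-t\,\partial_if_A$, so
$$G_{ii}=-1/t \tag{6}$$
whenever the other blocks are nonsingular.

(ii) Suppose that $A\neq B$ are critical and $B$ is reachable from $A$. Choose the entries of $D$ on $A$ so that (6) holds. By (i), we can choose those on $B$ so that $f_B=0$ and $\partial_jf_B\ne0$ for some $j\in B$. Make the remaining blocks nonsingular. As $d_j$ crosses its chosen value, $f$ changes sign and $a_{ij}$ stays constant. Thus $G_{ij}$ cannot be negative on both sides, contrary to Lemma 2.3.

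(iii) Let $f_A(D)=0$. By (ii), the other classes in $R(A)$ are not critical, so their blocks are nonsingular. Form $D'$ by lowering $d_i$ as in (6) and making the entries outside $R(A)$ large. Put $v^A=-(M+D')^{-T}e_i$. This vector vanishes outside $R(A)$ and is positive on $R(A)$ by Lemma 2.3. Since $v_i^A=1/t$,
$$(M+D)^Tv^A=-e_i+tv_i^Ae_i=0.$$
By (ii), $v^A$ vanishes on every other critical class, so these vectors are linearly independent. By (i), each singular diagonal block has corank one. The corank of a block triangular matrix is at most the sum of the coranks of its diagonal blocks. Hence the $v^A$ form a basis. ∎

**Corollary 2.1.** *(i) An irreducible $M$ belongs to $\mathcal G$ if and only if, for all $D\in\mathcal D$, every nonzero $v\in\ker(M+D)^T$ satisfies $v>0$ or $v<0$.*

*(ii) Suppose that $M$ is copositive, or that $Mx>0$ for some $x\ge0$. Then $M\in\mathcal G$ if and only if $M$ is $P_0$.*

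*Proof.* Part (i) follows from Lemma 2.2 and Theorem 2.1. If $M\in\mathcal G$ is not $P_0$, Theorem 2.1 gives $D\in\mathcal D$ and a nonzero $v\ge0$ with $M^Tv=-Dv$. Then $v^TMv<0$, and $v^TMx\le0$ for all $x\ge0$. This contradicts either hypothesis of (ii). ∎

## 3. Local Minimizers

Let $N_M=\{(u,v):u+M^Tv=0\}$, the orthogonal complement of $E_0$. Then
$$u^Tx+v^Ty=v^Tq\qquad\text{for }(u,v)\in N_M,\ (x,y)\in E_q. \tag{7}$$
A point $w\in E_q$ is a K–T point of (2) exactly when $\nabla\Psi(w)=(u,v)$ lies in $N_M$. As in [12], its multiplier is $\lambda=-v$. By Lemma 2.1, $\lambda_i$ has the sign of $\phi(x_i,y_i)$.

We begin with sufficiency, under the following assumption.

**Assumption 3.1.** For each critical class $A$, the set $W=W(A)$ is empty or $M_{WW}$ is a $P$ matrix.

**Lemma 3.1.** *A matrix $M\in\mathcal G$ satisfies Assumption 3.1 if it is $P_0$, irreducible, nondegenerate, or of the form $M'+\varepsilon I$ with $M'\in\mathcal G$ and $\varepsilon>0$.*

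*Proof.* In the first case there is no critical class, and in the second $W$ is empty. By Theorem 2.1 (ii), $W$ is always a union of noncritical classes, so $M_{WW}$ is $P_0$. This settles the third case. In the last case, $A$ is also critical for $M'$. Thus $M'_{WW}$ is $P_0$ and $M_{WW}$ is $P$. ∎

**Theorem 3.1.** *Let $M\in\mathcal G$ satisfy Assumption 3.1, let $q\in R^n$, and let $w$ be a K–T point of (2) with multiplier $\lambda$. Then*
$$w\text{ is a local minimizer}\iff w\text{ is a global minimizer}\iff\lambda\ge0.$$
*If $q$ is feasible, these conditions hold exactly when $w$ solves (1). In particular, $M$ is benign.*

*Proof.* Suppose that $\lambda\ge0$, so $\phi(w)\ge0$. The function
$$\Psi_+(w')=\frac12\sum_i\max\{\phi(x'_i,y'_i),0\}^2$$
is convex and satisfies $\Psi_+\le\Psi$. It equals $\Psi$ at $w$, where it has the subgradient $\nabla\Psi(w)\in N_M$. Hence
$$\Psi(w')\ge\Psi_+(w')\ge\Psi(w)\qquad\text{for all }w'\in E_q.$$
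Thus $w$ is a global minimizer. If $q$ is feasible, taking $w'\ge0$ gives $\Psi(w)=0$.

Now suppose that $\lambda$ has a negative component. We show that $w$ is not a local minimizer. Let $(u,v)=\nabla\Psi(w)$. Put $d_i=u_i/v_i$ if $v_i\ne0$, and $d_i=1$ otherwise. Lemma 2.1 (ii) gives $D\in\mathcal D$ and $(M+D)^Tv=0$.

By Theorem 2.1, $v=\sum_Bc_Bv^B$, and $c_A>0$ for some $A$. The other basis vectors vanish on $A$, so $x_i,y_i>0$ for all $i\in A$. Put $W=W(A)$. No set $R(B)$ with $B$ critical meets $W$: a common index would force $B=A$ by Theorem 2.1 (ii), and would then lie in $A$. Therefore $v_W=0$, which means that $\phi(x_i,y_i)=0$ for $i\in W$.

Choose $\xi\ne0$ with $(M+D)_{AA}\xi=0$. Set $x_A(t)=x_A+t\xi$, and keep $x$ fixed outside $A\cup W$. Let $x_W(t)$ solve the LCP with matrix $M_{WW}$ and vector
$$y_W-M_{WW}x_W+tM_{WA}\xi.$$
An LCP with a $P$ matrix has a unique solution, which depends continuously on its vector [2]. Hence $w(t)=(x(t),Mx(t)+q)$ is continuous and $w(0)=w$.

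The rows of $M$ outside $A\cup W$ vanish in the columns $A\cup W$, so the corresponding pairs $(x_i,y_i)$ do not move. The pairs in $W$ keep zero residual by construction. Since $M_{AW}=0$, the pair $i\in A$ moves by $t\xi_i(1,-d_i)$. This vector is orthogonal to $(u_i,v_i)$, and hence to $\nabla\phi(x_i,y_i)$. Lemma 2.1 (iv) gives $\Psi(w(t))<\Psi(w)$ for all small $t\ne0$. ∎

We turn to necessity. For $g=(u,v)\in N_M$, write $g_i=(u_i,v_i)$. The matrix $M$ is nondegenerate exactly when no nonzero $g\in N_M$ has $u_iv_i=0$ for all $i$. In that case, any choice of one coordinate from each pair $(x_i,y_i)$ gives a system of affine coordinates on $E_q$.

Call $g\in N_M$ *elementary* if $u_iv_i>0$ for one index $i$ and $u_lv_l=0$ for all $l\ne i$. By a *merit function* we mean any continuous $\Theta:R^{2n}\to[0,\infty)$ with the same zeros as $\Psi$.

**Lemma 3.2.** *Let $M$ be nondegenerate, and suppose that some elementary vector is not one-signed. For every merit function $\Theta$, there is a nonempty open set of feasible $q$ for which $\Theta|_{E_q}$ has a local minimizer with positive value. For $\Theta=\Psi$ and these $q$, the residuals of Algorithm 2.1 in [12] stay bounded away from zero for a nonempty open set of starting points in $E_q$.*

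*Proof.* Normalize the vector $g=(u,v)$ so that $u_i,v_i>0$. For $l\ne i$, rename $x_l,y_l$ as $a_l,b_l$, in an order such that the component of $g$ belonging to $b_l$ is zero. Then (7) becomes
$$u_ix_i+v_iy_i+\sum_{l\ne i}c_la_l=v^Tq, \tag{8}$$
where $c_j<0$ for some $j$. Define $w^*$ by $x_i=y_i=0$, $a_l=0$ and $b_l=3$. Put $q^*=y^*-Mx^*$, so that $v^Tq^*=0$.

Let $B$ be the closed ball of radius $2$ about $w^*$. Every zero of $\Theta$ in $B$ has all $a_l=0$. By (8), the only zero in $B\cap E_{q^*}$ is $w^*$, and there is none in $B\cap E_q$ if $v^Tq<0$. By compactness, there is $c\in(0,1/2)$ such that, for all $q$ near $q^*$,
$$\Theta(w)\ge c\qquad\text{if }w\in E_q,\ 1\le\|w-w^*\|\le2. \tag{9}$$

Take any $q$ sufficiently close to $q^*$ with $v^Tq<0$. Consider the point of $E_q$ with $x_i=0$, $a_j=v^Tq/c_j>0$ and all other $a_l=0$. It has $y_i=0$ by (8), and it tends to $w^*$ as $q\to q^*$. Hence it is nonnegative, lies within distance less than $1$ of $w^*$, and has $\Theta<c$. In particular, $q$ is feasible. The minimum of $\Theta$ on $B\cap E_q$ is positive, and by (9) it is attained in the interior of $B$.

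For the last assertion, start with $\|w^0-w^*\|<1$ and $\Psi(w^0)<c$. The algorithm does not increase $\Psi$. Its direction, recalled in (10) below, satisfies $\mu_k\|dw^k\|^2\le\|\phi(w^k)\|^2$, so $\|dw^k\|\le\|\phi(w^k)\|^{1-\delta/2}\le1$. The iterates therefore cannot cross the shell in (9), and they remain in $B$. ∎

**Lemma 3.3.** *Let $t>0$, and let $M$ and $M'=M+te_ke_k^T$ be nondegenerate. If all elementary vectors of $N_M$ are one-signed, then so are those of $N_{M'}$.*

*Proof.* Let $g'=(u',v)\in N_{M'}$ be elementary, with $u'_i,v_i>0$. Put $g=(u'+tv_ke_k,v)\in N_M$. If $k=i$ or $v_k=0$, then $g$ is elementary. Thus $g\ge0$, and so $g'\ge0$.

Otherwise $u'_k=0$ and $g_k=(tv_k,v_k)$. Let $\sigma$ be the sign of $v_k$. For each $l\notin\{i,k\}$, choose a zero component of $g_l$. Let $Y\subset N_M$ be the subspace on which the chosen components vanish. Its dimension is at least two. By nondegeneracy, a vector in $Y$ is determined by its components $v_i$ and $v_k$. Hence $\dim Y=2$, and
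$$C=\{h\in Y:\ h_i\ge0,\ \sigma h_k\ge0\}$$
is a pointed cone with $g$ in its interior. Write $g=h+h'$, where $h$ and $h'$ are nonzero vectors on the two boundary rays of $C$. Each of them makes one of the four defining inequalities an equality. By nondegeneracy, both are elementary, and so both are one-signed.

If $\sigma=1$, then $h,h'\ge0$, which gives $g\ge0$ and $g'\ge0$.

If $\sigma=-1$, then $g_i>0>g_k$, so we may assume that $h\ge0\ge h'$. The definition of $C$ gives $h_k=0$ and $h'_i=0$. Thus $h'_k=(tv_k,v_k)$. Replacing this pair by $(0,v_k)$ turns $h'$ into a nonzero vector of $N_{M'}$ in which every pair has product zero. This contradicts the nondegeneracy of $M'$. ∎

The main result follows from these lemmas.

**Theorem 3.2.** *For a nondegenerate matrix $M$, the following are equivalent.*

*(a) $M\in\mathcal G$.*

*(b) $M$ is benign.*

*(c) There is a merit function whose local minimizers on $E_q$ solve (1) for every feasible $q$.*

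*(d) Every elementary vector of $N_M$ is one-signed.*

*Proof.* Lemma 3.1 and Theorem 3.1 give (a)⇒(b). The implication (b)⇒(c) is trivial, and Lemma 3.2 gives (c)⇒(d).

Assume (d), and suppose that $G_{ii}<0<G_{ij}$ for some $D\in\mathcal D$. The principal minors of the matrices $M+\mathrm{diag}(d_1,\dots,d_k,0,\dots,0)$, $0\le k\le n$, are polynomials in $D$ that do not vanish at $D=0$. After a small change of $D$, all these matrices are nondegenerate and the two strict inequalities still hold. Applying Lemma 3.3 $n$ times shows that $M+D$ satisfies (d). However, $(e_i,-G^Te_i)$ is an elementary vector of $N_{M+D}$ with components of both signs. This contradiction proves (a). ∎

**Corollary 3.1.** *For an arbitrary matrix $M$, the following are equivalent.*

*(a) $M\in\mathcal G$.*

*(b) $M+\varepsilon I$ is benign for every $\varepsilon>0$.*

*(c) $M$ is a limit of nondegenerate benign matrices.*

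*Proof.* Lemmas 2.2 and 3.1 and Theorem 3.1 give (a)⇒(b). The matrix $M+\varepsilon I$ is nondegenerate for all but finitely many $\varepsilon$, so (b)⇒(c). Theorem 3.2 and the closedness of $\mathcal G$ give (c)⇒(a). ∎

**Remark.** (i) For every $M\in\mathcal G$ that is not $P_0$, some feasible $q$ has a K–T point that is not a solution. Indeed, take a nonzero $(Dv,v)\ge0$ in $N_M$. On the open positive quadrant, $\nabla\psi$ is positively homogeneous and the ratio of its components takes every positive value. Thus $\nabla\Psi(w)=(Dv,v)$ for some $w\ge0$, and we put $q=y-Mx$.

(ii) If $\lambda\ge0$ and $\lambda\neq0$ at a K–T point, then $M^T\lambda\le0$, and (7) gives $q^T\lambda=-2\Psi(w)<0$. So the multiplier certifies that $q$ is infeasible.

(iii) Recognizing any class that lies between $P$ and $P_0$ is coNP-hard [9, Theorem 1.3]. By Corollary 2.1, the matrices in $\mathcal G$ with $Mx>0$ for some $x\ge0$ form such a class. The latter condition can be tested by linear programming, so recognizing $\mathcal G$ is coNP-hard.

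## 4. A Modified Algorithm and Its Convergence

By Remark (i), the method of [12] can stop at a saddle point when $M\in\mathcal G$. Lemma 2.1 (iv) provides a way out that needs no second derivatives and no further line search. Steps 1 and 2 below are the iteration of [12], and step 3 is the addition.

**Algorithm 4.1.**

step 0. Take $\alpha,\beta,\gamma\in(0,1)$, $\delta\in(0,2]$ and $w^0\in E_q$. Put $k=0$.

step 1. Stop if $\phi(w^k)=0$. Otherwise take a generalized Jacobian $V^k\in R^{n\times2n}$ of $\phi$ at $w^k$, put $\mu_k=\|\phi(w^k)\|^\delta$, and let $dw^k$ solve
$$\min_{dw\in E_0}\ \|V^kdw+\phi(w^k)\|^2+\mu_k\|dw\|^2. \tag{10}$$

step 2. If $\|\phi(w^k+dw^k)\|\le\gamma\|\phi(w^k)\|$, put $t=1$. Otherwise take the largest $t\in\{1,\beta,\beta^2,\dots\}$ with
$$\Psi(w^k+t\,dw^k)\le\Psi(w^k)+\alpha t\nabla\Psi(w^k)^Tdw^k.$$
Put $w^{k+1}=w^k+t\,dw^k$.

step 3. If $w^k>0$, let $\tau_k$ be its smallest component, and let $z^k$ minimize $\|V^kz\|$ over the unit vectors $z\in E_0$. Replace $w^{k+1}$ by $w^k+\tau_kz^k$ if this gives a smaller value of $\Psi$.

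step 4. Increase $k$ by one and return to step 1.

If the algorithm stops, we extend the sequence by its last term.

**Theorem 4.1.** *Let $M\in\mathcal G$ be irreducible and not $P_0$. For every $q$ and every $w^0\in E_q$, the sequence $\{w^k\}$ is bounded and its cluster points are global minimizers of (2). If $q$ is feasible, they solve (1).*

*Proof.* Theorem 2.1 gives a vector $(Dv,v)>0$ in $N_M$. Since $\Psi(w^k)$ is nonincreasing, Lemma 2.1 (i) bounds all components of $w^k$ from below. Equation (7) then bounds them from above.

If $\Psi(w^k)\to0$, we are done. Otherwise the $\mu_k$ lie in a compact subinterval of $(0,\infty)$, and the first test in step 2 succeeds only finitely often. Let $\Pi$ be the orthogonal projector onto $E_0$, and put $g^k=\Pi\nabla\Psi(w^k)$. Then
$$(\Pi V^{kT}V^k+\mu_kI)\,dw^k=-g^k. \tag{11}$$
The $V^k$ are bounded. Hence $\|dw^k\|\le C\|g^k\|$ and $\nabla\Psi(w^k)^Tdw^k\le-c\|g^k\|^2$ for some constants $c,C>0$. Since $\nabla\Psi$ is Lipschitz continuous, the step sizes are bounded away from zero. Thus $g^k\to0$, and every cluster point $w^*$ is a K–T point.

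Suppose that $w^*$ is not a global minimizer. There is only one class, so the proof of Theorem 3.1 shows that $w^*>0$ and that the Jacobian $V^*$ of $\phi$ at $w^*$ is singular on $E_0$. Along a subsequence, $w^k\to w^*$, $\tau_k\to\tau>0$ and $z^k\to z$, where $\|z\|=1$ and $V^*z=0$. Since $w^*+\tau z\ge0$, Lemma 2.1 (iv) gives $\Psi(w^*+\tau z)<\Psi(w^*)$. Step 3 then yields $\Psi(w^{k+1})<\Psi(w^*)$ for some $k$. This contradicts the monotonicity of $\Psi(w^k)$. ∎

**Lemma 4.1.** *In Theorem 4.1, suppose also that $M$ is nondegenerate and $q$ is strictly feasible. Then every generalized Jacobian of $\phi$ at a solution $w^*$ is nonsingular on $E_0$.*

*Proof.* Let its rows be given by $-(p_i,r_i)$ as in Lemma 2.1 (iii), and put $\theta_i^*=p_i/(p_i+r_i)$. Singularity means that the multi-affine polynomial
$$F(\theta)=\det\big(\mathrm{diag}(\theta_i)+\mathrm{diag}(1-\theta_i)M\big)$$
vanishes at $\theta^*$. By nondegeneracy, $F$ is nonzero at the vertices of $[0,1]^n$. Applying (4) on the smallest face containing $\theta^*$ shows that $F$ takes both signs in the cube arbitrarily close to $\theta^*$. By continuity, $\theta^*$ is a limit of zeros $\theta\in(0,1)^n$ of $F$.

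For each such zero, Theorem 2.1 with $d_i=\theta_i/(1-\theta_i)$ gives a positive unit vector $(Dv,v)\in N_M$. A limit of these vectors is a nonzero $g\ge0$ in $N_M$ whose pair $g_i$ is a multiple of $(p_i,r_i)$ for every $i$. Lemma 2.1 (iii) gives $g^Tw^*=0$. By (7), $g^Tw=0$ on all of $E_q$, which contradicts strict feasibility. ∎

**Theorem 4.2.** *Under the assumptions of Lemma 4.1, $\{w^k\}$ converges to a solution of (1) with Q-order at least $1+\min\{\delta,1\}$.*

*Proof.* Let $w^*$ be a cluster point, and put $e^k=w^k-w^*$. By Lemma 4.1 and upper semicontinuity, there is $\sigma>0$ such that $\|Vz\|\ge\sigma\|z\|$ for all $z\in E_0$ and all generalized Jacobians $V$ at points near $w^*$. Strong semismoothness then gives
$$\|\phi(w)\|\ge\frac\sigma2\|w-w^*\|\qquad\text{for $w\in E_q$ near }w^*. \tag{12}$$
Let $w^k$ be close to $w^*$. From (11),
$$(\Pi V^{kT}V^k+\mu_kI)(e^k+dw^k)=\mu_ke^k+\Pi V^{kT}\big(V^ke^k-\phi(w^k)\big).$$
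The right-hand side is $O(\|e^k\|^{1+\delta}+\|e^k\|^2)$, and hence so are $e^k+dw^k$ and $\phi(w^k+dw^k)$. By (12), step 2 takes $t=1$.

Since $w^*$ has a zero component, $\tau_k\le\|e^k\|$ whenever step 3 applies. Thus $w^{k+1}$ is near $w^*$ in either case, and (12) yields
$$\|e^{k+1}\|\le\frac2\sigma\|\phi(w^k+dw^k)\|=O\big(\|e^k\|^{1+\min\{\delta,1\}}\big).$$
Once an iterate is sufficiently close to $w^*$, this estimate applies to all later iterates. ∎

## 5. Examples

**Example 1.** Let $n\ge2$, and let $M$ be an irreducible symmetric Z matrix, so that its off-diagonal entries are nonpositive. Denote its eigenvalues by $\lambda_1<\lambda_2\le\cdots$. Then
$$M\text{ is }P_0\iff\lambda_1\ge0,\qquad M\in\mathcal G\iff\lambda_2\ge0.$$
Indeed, if $\lambda_2\ge0$, the second eigenvalue of $M+D$ is positive for every $D\in\mathcal D$. A null vector is then a multiple of the Perron vector of $M+D$. If $\lambda_2<0$, the choice $D=-\lambda_2I$ gives a null vector orthogonal to the Perron vector. Now apply Corollary 2.1.

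In particular, let $T=\mathrm{tridiag}(-1,4,-1)$ be the matrix of LCP13 in [12]. The $P_0$ theory covers $T-sI$ for $s\le4-2\cos\frac{\pi}{n+1}$. By our results, $T-sI$ is benign for all
$$s\le4-2\cos\frac{2\pi}{n+1},$$
and it is not benign for larger $s$, with at most finitely many exceptions. Crossing only the first eigenvalue is also the hypothesis of the Ambrosetti–Prodi theorem [1].

**Example 2.** Suppose that $M$ has negative off-diagonal entries, positive proper principal minors and a negative determinant. These conditions define an open set, which contains $(n-\frac12)I-ee^T$ with $e=(1,\dots,1)^T$. Whenever $M+D$ is singular, it is an irreducible singular M-matrix, so its left kernel is spanned by a positive vector. Hence all these matrices are benign, and none is $P_0$.

The class $\mathcal G$ also contains the positive subdefinite matrices of [3], defined by the condition that $M^Tv$ is one-signed whenever $v^TMv<0$. This follows from Lemma 2.2 (ii).

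**Example 3.** The matrix $M$ of LCP3 in [12] is nonnegative and has the principal minor $-100$. By Corollary 2.1, $M\notin\mathcal G$. For all small $\varepsilon>0$, the matrix $M+\varepsilon I$ is nondegenerate and lies outside $\mathcal G$. It is also strictly copositive, so its LCP is solvable for every $q$ [2]. By Theorem 3.2 and Lemma 3.2, the method of [12] nevertheless fails for an open set of vectors $q$, each time from an open set of starting points.

**Example 4.** Assumption 3.1 cannot be omitted from Theorem 3.1. For $a>0$, consider
$$M_a=\begin{pmatrix}-1&0\\ a&0\end{pmatrix}.$$
Here $G_{12}=0$ and $G_{22}>0$, so $M_a\in\mathcal G$. Let $q$ be feasible. At a K–T point that is not a solution, we have $\phi(x_2,y_2)=0$ and $x_1=y_1>0$. Changing $x_1$ by $s$ changes the first term of $\Psi$ by $-(\sqrt2-1)s^2+O(s^4)$. The second term stays zero if $x_2=0$ and $s>0$. If $x_2>0$, it becomes $a^2s^2/2+O(|s|^3)$, locally uniformly in $x_2$.

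It follows that $M_{1/2}$ is benign. For $a=1$ and $q=(2,-1)$, however, $x=(1,1)$ is a local minimizer with $\Psi>0$, although $x=(2,0)$ solves the LCP. So for degenerate matrices, being benign can depend on the scaling of a row.

## 6. Conclusion

Among nondegenerate matrices, condition (3) describes exactly when the local minimizers of (2) solve every feasible LCP, and no other continuous merit function covers more matrices. For arbitrary matrices, it describes exactly when all the regularizations $M+\varepsilon I$ have this property. On the irreducible matrices that it adds to $P_0$, the method of [12] becomes globally convergent with one extra trial point.

Two questions are not settled here. The first is whether every degenerate benign matrix belongs to $\mathcal G$. The second is which matrices qualify if only solvable $q$ are considered. For nondegenerate $Q_0$ matrices, where feasibility and solvability coincide, Theorem 3.2 answers the second question.
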